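# Popularity Thresholds in the Continuous Model of Similarity Cache Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garetto, Leonardi and Neglia introduced a continuous model of content placement in networks of similarity caches. For a chain fed only at its first cache, with strictly increasing retrieval costs, they showed that successive nodes optimally serve bands of decreasing popularity. We derive this result, for every integrable request density, from one first-order computation: the marginal costs of two nodes cross at most once as popularity grows. The proof needs no exchange of matched sets, no Karush–Kuhn–Tucker theorem and no induction along the chain. The version with finitely many regions is a special case. We also recover the extension to equi-depth trees, where nodes of one level have equal capacities and retrieval costs, and requests arrive only at the leaves, with proportional densities.

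## 1. Introduction

A similarity cache may answer a request with a stored object that is merely close to the requested one, and pays a penalty for the difference. The idea arose in multimedia retrieval [3] and contextual advertising [4]. In a network of such caches, a request can also travel farther, at an extra cost, to obtain a better answer [1, 5].

For large catalogs, Neglia, Garetto and Leonardi [2] studied a continuous model of one cache, in which a popularity threshold separates the requests served locally from those sent to the server [2, App. F]. The same authors extended the model to networks in [1]. Their main structural result has three parts, each with its own argument. (Numbering and comparisons refer to the February 2021 arXiv version.)

- For a chain and finitely many regions [1, Prop. 4.2], they apply the Karush–Kuhn–Tucker (KKT) conditions to the first cache of a convex program, remove that cache, and iterate.
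- For a chain and a general density [1, Prop. 4.3], they take two sets that are out of order. They shrink these until they are separated in popularity and exactly equal in a certain weighted area. They then swap the sets and bound the effect by a sequence of integral estimates.
- For equi-depth trees [1, Prop. 4.4], they compare the tree with parallel chains.

We know of no simpler proof in the literature.

The work closest to our method is that of Crippa, Jimenez and Pratelli [6], who divide a city among services with queues. By moving a small ball around a Lebesgue point, they show that an optimal partition sends each customer to a service of least marginal cost [6, Prop. 3.5]. Bansil and Kitagawa [7] obtain a related characterization by duality. The marginal-cost principle is therefore not new, and single-crossing arguments are standard in economics. What we add is the observation that, in the right unit of mass, the marginal costs of all caches are affine functions of one power of the popularity. We prove the principle directly in the form needed, and use no theorem from these papers.

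This note contributes:

1. a proof of the chain result in which one small set is moved in one direction, so that no sets have to be matched or compared;
2. the finite-region result as the special case of a step density, which removes the KKT analysis and the iteration;
3. two complements for the chain, neither used in these proofs: a necessary and sufficient optimality condition, and the existence of an optimal partition, which [1, Prop. 4.3] presupposes.

The step from chains to trees is that of [1], written as one inequality. Like the three original propositions, our statements concern the continuous model. We make no claim about how well it approximates a discrete catalog.

## 2. Assumptions and problem formulation

We use the model of [1, Sec. 4]. Requests have an integrable Borel density $\lambda$ on a Borel set $\mathcal X\subseteq\mathbb R^2$ of positive area. Points with $\lambda=0$ cost nothing and can be left to the repository, so we assume $\lambda>0$. All sets are Borel, $|E|$ is the area of $E$, and "null" and "almost everywhere" (a.e.) refer to area.

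A *chain* has nodes $1,\dots,N$, with $N\ge2$, and all requests enter at node 1. Reaching node $j$ costs $h_j$, where
$$0\le h_1<h_2<\dots<h_N<\infty .$$
Each node $j<N$ is a cache of capacity $k_j\in(0,\infty)$. Node $N$ is the repository and has no approximation cost.

Dissimilarity is the norm-1 distance raised to a power $\gamma>0$. Cache $j$ spreads its slots with a density $\kappa\ge0$ satisfying $\int\kappa\,dx\le k_j$. The model charges $h_j+\zeta\kappa(x)^{-\gamma/2}$ for a request at $x$ served by this cache, where $\zeta=2^{(2-\gamma)/2}/(\gamma+2)$.

Define
$$\beta=\frac{2}{2+\gamma}\in(0,1),\qquad \mu(E)=\int_E\lambda^\beta\,dx,\qquad \phi_j(m)=\zeta k_j^{-\gamma/2}m^{1/\beta}\quad(j<N),$$
and let $\phi_N\equiv0$ on $[0,\infty]$. We call $\mu(E)$ the *load* of $E$.

The least approximation cost at which cache $j$ can serve a set $S$ is $\phi_j(\mu(S))$. This is the single-cache formula of [2], familiar from quantization theory [8]. Indeed, since $\beta\gamma/2=1-\beta$, Hölder's inequality gives
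$$\mu(S)\le\Big(\int_S\lambda\,\kappa^{-\gamma/2}\,dx\Big)^{\beta}k_j^{\,1-\beta}, \tag{1}$$
with equality for $\kappa=k_j\lambda^\beta\mathbf 1_S/\mu(S)$ when $0<\mu(S)<\infty$.

The problem posed in [1] is thus to find a partition $\boldsymbol{\mathcal X}=(\mathcal X_1,\dots,\mathcal X_N)$ of $\mathcal X$, with empty parts allowed, that minimizes
$$\mathcal C(\boldsymbol{\mathcal X})=\sum_{j=1}^N\Big[\phi_j\big(\mu(\mathcal X_j)\big)+h_j\int_{\mathcal X_j}\lambda\,dx\Big]. \tag{2}$$

Sending everything to the repository has finite cost, so in an optimal partition every cache has finite load. Also, every non-null set has pieces of arbitrarily small positive load: cut it with a fine grid and note that $\mu(E)\le(\int\lambda\,dx)^\beta|E|^{1-\beta}$.

## 3. Structure of the optimal solution

### 3.1. Chain topology

**Proposition 3.1** (cf. [1, Prop. 4.3]). *In a chain, every partition minimizing (2) satisfies*
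$$\operatorname*{ess\,inf}_{\mathcal X_i}\lambda\ \ge\ \operatorname*{ess\,sup}_{\mathcal X_j}\lambda\qquad\text{for all } i<j .$$
*(The condition is void if either set is null.)*

*Proof.* Put $q_j=\phi_j'(\mu(\mathcal X_j))$, with $q_N=0$, and define the marginal cost of node $j$ by
$$c_j(x)=q_j+h_j\,\lambda(x)^{1-\beta}.$$
Since $\lambda\,dx=\lambda^{1-\beta}d\mu$, moving a set $E\subseteq\mathcal X_i$ to any other node $j$ changes (2) by
$$\int_E(c_j-c_i)\,d\mu+o\big(\mu(E)\big)\qquad\text{as }\mu(E)\to0 .$$
If $c_j-c_i\le-\varepsilon<0$ on a non-null subset of $\mathcal X_i$, moving a small enough piece of that subset would lower the cost. Hence
$$c_i\le c_j\quad\text{a.e. on }\mathcal X_i,\qquad\text{for all } i,j. \tag{3}$$
For $i<j$, the difference $c_j-c_i$ is a strictly increasing function of $\lambda$, because $h_j>h_i$. By (3) it is nonnegative a.e. on $\mathcal X_i$ and nonpositive a.e. on $\mathcal X_j$. The claim follows. ∎

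*Remark 1.* The statement in [1] has $\inf$ and $\sup$. These must be read up to null sets, which do not affect (2). To obtain the literal inequality, move each point of the null set where (3) fails to a node of least marginal cost.

*Remark 2.* The proof also locates the thresholds. If $i<j$ and both $\mathcal X_i$ and $\mathcal X_j$ are non-null, they are separated by the popularity at which $c_i=c_j$, namely
$$\Big(\frac{q_i-q_j}{h_j-h_i}\Big)^{(2+\gamma)/\gamma}.$$
Moreover, (3) is sufficient for a partition $\boldsymbol{\mathcal X}$ of finite cost to be optimal. For any other partition $\boldsymbol{\mathcal Y}$ of finite cost, convexity of the $\phi_j$ and then (3) give
$$\mathcal C(\boldsymbol{\mathcal Y})-\mathcal C(\boldsymbol{\mathcal X})\ \ge\ \sum_j\int_{\mathcal Y_j}c_j\,d\mu-\sum_j\int_{\mathcal X_j}c_j\,d\mu\ \ge\ 0 .$$

### 3.2. Finitely many regions

The finite problem of [1] has $M$ regions of unit area, with constant rates $\lambda_1,\dots,\lambda_M>0$. Node $j$ of the chain serves a fraction $w_{r,j}\ge0$ of region $r$, where $\sum_jw_{r,j}=1$. The cost is
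$$\sum_{j=1}^N\Big[\phi_j\Big(\sum_{r=1}^M w_{r,j}\lambda_r^\beta\Big)+h_j\sum_{r=1}^M w_{r,j}\lambda_r\Big]. \tag{4}$$

**Proposition 3.2** (cf. [1, Prop. 4.2]). *For every minimizer $w$ of (4) there are thresholds*
$$\max_r\lambda_r=\tau_0\ge\tau_1\ge\dots\ge\tau_N=\min_r\lambda_r$$
*such that node $j$ serves the whole of each region with $\tau_j<\lambda_r<\tau_{j-1}$, and no part of any region with $\lambda_r\notin[\tau_j,\tau_{j-1}]$.*

*Proof.* Take disjoint unit squares $R_1,\dots,R_M$, with $\lambda=\lambda_r$ on $R_r$. Then (2) equals (4) with $w_{r,j}=|R_r\cap\mathcal X_j|$, and every feasible $w$ arises by cutting the squares into strips. So a minimizer $w$ comes from an optimal partition.

Let $\tau_j$ be the largest rate served, in a positive fraction, by a node beyond $j$, or $\min_r\lambda_r$ if there is none. If $w_{r,j}>0$, then $\lambda_r\le\tau_{j-1}$ by definition and $\lambda_r\ge\tau_j$ by Proposition 3.1. A rate strictly inside the interval of node $j$ lies in the interval of no other node, so its region goes entirely to $j$. ∎

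*Remark 3.* With distinct rates, at most one region lies at each threshold. With equal rates, (4) depends only on the total area that each node takes from the tied regions. Dealing these regions out consecutively leaves each node with at most one partial region at each end of its band, as in [1]. The thresholds in [1, Prop. 4.2] are printed in increasing order. The decreasing order used here agrees with the discussion preceding that statement and with [1, Prop. 4.3].

### 3.3. Equi-depth trees

In an *equi-depth tree*, every path from a leaf to the root has $N$ nodes, and the root is the repository. The $j$-th node of each path is reached at cost $h_j$ and, for $j<N$, has capacity $k_j$. Requests arrive only at the leaves, with density $b_\ell\lambda$ at leaf $\ell$, for constants $b_\ell>0$.

An allocation gives each cache a slot density, and gives each leaf a partition of $\mathcal X$ among the nodes of its path. Let $\mathcal C^*$ be the minimum of (2). Appendix A shows that it is attained.

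**Proposition 3.3** (cf. [1, Prop. 4.4]). *The optimal cost of an equi-depth tree is $\mathcal C^*\sum_\ell b_\ell$. It is attained by copying an optimal chain allocation onto every path from a leaf to the root.*

*Proof.* Let $\boldsymbol{\mathcal X}^\ell$ be the partition used by leaf $\ell$. Applying (1) to each leaf and each cache on its path, the total cost is at least
$$\sum_\ell b_\ell\,\mathcal C(\boldsymbol{\mathcal X}^\ell)\ \ge\ \mathcal C^*\sum_\ell b_\ell .$$
Copying is feasible because a shared cache has the same level on every path through it. It makes leaf $\ell$ pay exactly $b_\ell\,\mathcal C^*$. ∎

## 4. Conclusions

In the continuous model of a chain fed at its first cache, the marginal cost of node $j$ per unit of load is a line in $\lambda^{1-\beta}$ with slope $h_j$. An optimal partition follows the lowest line, and so sends more popular requests to nearer nodes. This one fact replaces both chain arguments of [1], and it identifies the thresholds as crossing points of the lines.

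## Appendix A. Existence of an optimal partition

**Proposition A.1.** *Under the assumptions of Section 2, the cost (2) attains its minimum.*

The proof combines the classical bathtub argument [9, Thm. 1.14] with a minimization over loads, as in [6, Prop. 3.4].

*Proof.* Put $f=\lambda^{1-\beta}$. Then $\int f\,d\mu<\infty$, so $\mu(f\ge t)<\infty$ for every $t>0$.

For $0<s<\mu(\mathcal X)$, the number $t=\inf\{u>0:\mu(f>u)\le s\}$ is positive and finite, and $\mu(f>t)\le s\le\mu(f\ge t)$. Vertical lines are null. So, by the intermediate value theorem, some $a\in[-\infty,\infty]$ gives the set
$$V_s=\{f>t\}\cup\{f=t,\ x_1\le a\}$$
load exactly $s$. Put $V_0=\emptyset$, and $V_{\mu(\mathcal X)}=\mathcal X$ if $\mu(\mathcal X)<\infty$. Any two of these sets are comparable under inclusion, so $V_s$ increases with $s$.

For $0<s<\mu(\mathcal X)$ and every set $U$ of load $s$,
$$\int_{V_s}\lambda\,dx-\int_U\lambda\,dx=\int(\mathbf 1_{V_s}-\mathbf 1_U)(f-t)\,d\mu\ \ge\ 0, \tag{5}$$
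because the integrand is nonnegative. For $s=0$ or $s=\mu(\mathcal X)<\infty$, the left side is zero.

Take a partition of finite cost. For $j<N$, put $U_j=\mathcal X_1\cup\dots\cup\mathcal X_j$ and $s_j=\mu(U_j)<\infty$. Summation by parts writes its retrieval cost as
$$h_N\int_{\mathcal X}\lambda\,dx-\sum_{j<N}(h_{j+1}-h_j)\int_{U_j}\lambda\,dx .$$
Replacing each $U_j$ by $V_{s_j}$ preserves the load of every cache and, by (5), does not increase this quantity.

It therefore suffices to minimize over the partitions defined by $V_{s_1}\subseteq\dots\subseteq V_{s_{N-1}}$. Their parameters form the closed set
$$\{s\in\mathbb R^{N-1}:0\le s_1\le\dots\le s_{N-1}\le\mu(\mathcal X)\}.$$
The cost is continuous on this set, because $\mu(V_s\triangle V_{s'})=|s-s'|$ and $f$ is $\mu$-integrable. If the set is unbounded, the cost tends to infinity with $s_{N-1}$, since some cache has load at least $s_{N-1}/(N-1)$. Hence the minimum is attained. ∎
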